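# The Time Complexity of Fitting Nonlinear Factor Models with Unknown Monotone Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly a rank-$r$ factor model with an unknown monotone link can be fitted. Suppose that the link has slopes bounded above and below, that it lies in a ball of the Sobolev RKHS of order $s$, and that the latent matrix is bounded and well conditioned. We give an algorithm that reaches mean squared loss $\ell$ in time $2^{O(\ell^{-1/(4s+1)})}$ times a polynomial. For every fixed $r\ge4$, we prove a matching lower bound under the Gap Exponential Time Hypothesis. The lower bound holds with complete noiseless data, a link arbitrarily close to the identity, and a warm start of any fixed relative accuracy. The best worst-case loss attainable in polynomial time on $n\times n$ data is therefore of order $(\log n)^{-(4s+1)}$. The same rate governs polynomial-time estimation within the model from incomplete and noisy data, where unrestricted computation attains polynomially small error.

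## 1. Introduction

Factor models describe a large data matrix through a few latent variables. When the responses are linear in these variables and fully observed, one singular value decomposition (SVD) gives the best fit. Ratings and many physical measurements, however, pass through a monotone distortion, which leads to the model

$$
y_{i,t}=\phi^*(b_i^\top f_t)+\text{noise},\qquad b_i,f_t\in\mathbb R^r,\quad i\in[n],\ t\in[T].
$$

If the link $\phi^*$ is known and the data are complete and noiseless, nothing changes: one inverts the link and computes an SVD.

Chao, Gökhan, Etesami and Habibnia (2026) treat an unknown link that belongs to a reproducing kernel Hilbert space (RKHS) and has slopes in $[\xi,\Xi]$. They analyze projected block coordinate descent from a warm start. Their main bound decays geometrically up to an additive term, governed by a bias $\chi$ for which no estimate is given. Their regret bound compares each iterate with the best link for the current factors. They set aside regret against the global minimum because the initial point may lie near a local minimizer.

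In the matrix completion theory on which their analysis builds, a warm start gives geometric convergence to an exact solution (Zheng and Lafferty, 2016). It is natural to ask whether a better algorithm can do the same with an unknown link. Under standard complexity hypotheses it cannot, and we find the best possible rate.

The exponent has a short explanation. A link with $s$ derivatives can conceal $k$ displacements of size $k^{-s}$ in the factors. It can also conceal their $k^2$ pairwise products, which have size $k^{-2s}$, while leaving any chosen $k$ products visible. The visible products can encode a coloring problem with $k$ edges. Failing to solve it costs a loss of order $k\cdot k^{-4s}/k^2=k^{-(4s+1)}$. Our algorithm shows that no construction does better.

## 2. Related Work

**Nonlinear Factor Models.** Fitting a low-rank matrix through an unknown monotone transformation goes back to Kruskal and Shepard (1974). Ganti et al. (2015) propose alternating methods and bound the error after one iteration under spectral assumptions. The closest hardness results are due to Lienkaemper (2022, 2024), who proves that computing the least rank consistent with the ordering of the entries, or with the ordering within each column, is NP-hard. Those results concern exact fits and arbitrary monotone maps. Ours imposes slope bounds, smoothness, conditioning and a warm start, and determines the running time as a function of the accuracy. Gillis et al. (2026) study the complexity of factorization through a known entrywise power.

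**Matrix Completion.** Low-rank completion is hard when an adversary chooses the missing entries (Peeters, 1996; E.-Nagy et al., 2013; Hardt et al., 2014; Chawin and Haviv, 2025). We borrow the encoding of colorings by Gram matrices from this literature and from vector coloring (Karger et al., 1998). In our instances no entry is missing. The new step is to make a smooth link erase a prescribed set of entries, which we separate using the Sidon sets of Erdős and Turán (1941).

**Approximation Algorithms.** Our algorithm combines the approximation method of Birman and Solomjak (1967) with damped Gauss–Newton steps (Marquardt, 1963). Its branching rule draws on the energy argument of Frieze and Kannan (1999) and on subspace enumeration (Arora et al., 2010). Barak et al. (2017) find a nearly rank-one matrix in a subspace, to constant relative error, in time $\exp(\tilde O(\sqrt n))$. We need an additive guarantee whose exponent does not depend on the dimension.

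**Our Contributions.** Searching over a net of links takes time $2^{O(\ell^{-1/(2s)})}$. We improve the exponent to $1/(4s+1)$ (Theorem 1) and prove it optimal under Gap-ETH, with no logarithmic loss (Theorem 2). Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out any polynomial rate for the global regret of Chao et al., even from their warm start. Finally, we obtain the optimal polynomial-time rate for incomplete and noisy data (Theorem 3).

## 3. Model & Algorithm

### 3.1 The Data Generation Process

Fix integers $r,s\ge1$ and rational constants $0<\xi<1<\Xi$ and $R\ge1$. The letters $c,C$ denote positive constants that depend only on the fixed parameters. For an $n\times T$ matrix, write $\|A\|_{\rm av}=\|A\|_F/\sqrt{nT}$. Functions act on matrices entrywise.

A *link* is a function $\phi:\mathbb R\to\mathbb R$ whose difference quotients lie in $[\xi,\Xi]$. A link given on an interval is extended with slope one.

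**Definition 1.** The class $\Theta_s$ consists of the pairs $(\phi^*,X^*)$ in which $\phi^*$ is a link, $X^*\in\mathbb R^{n\times T}$ has rank $r$, and

$$
\|\phi^*\|_{H^s[-1,1]}\le R,\qquad \max_{i,t}|X^*_{it}|\le1,\qquad \sigma_r(X^*)\ge\sqrt{nT}/R .
$$

The Sobolev space $H^s[-1,1]$ is an RKHS with a bounded kernel. The last two conditions bound the condition number and, when $n\asymp T$, the incoherence parameter.

Under *complete observation* we receive a rational matrix $Y$. We call it *exact* if $Y=\phi^*(X^*)$ for a pair in $\Theta_s$. Under *random observation* we receive $M\le nT$ independent uniform positions $(i_j,t_j)$ and responses $y_j=\phi^*(X^*_{i_jt_j})+\nu_j$. The errors $\nu_j$ are centered, sub-Gaussian with parameter at most one, and independent of each other and of the positions.

### 3.2 Problem Setting

A *fit* is a link $\phi$ together with a matrix $X$ of rank at most $r$. Define

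$$
\mathcal L(\phi,X)=\|Y-\phi(X)\|_{\rm av}^2,\qquad \mathrm{OPT}(Y)=\inf_{\text{fits}}\mathcal L(\phi,X).
$$

A fit need not be smooth or incoherent, which makes the lower bound stronger. Algorithms return rational factors and a piecewise linear link with rational knots. We write $\mathrm{poly}$ for a polynomial in the input length.

**Warm Start.** For a rank-$r$ matrix with SVD $U\Sigma V^\top$, the *balanced factor* stacks $U\Sigma^{1/2}$ on $V\Sigma^{1/2}$. Let $Z^*$ be the balanced factor of $X^*$. Following Chao et al., put

$$
\mathcal B(\epsilon)=\Big\{Z:\min_{O^\top O=I}\|Z-Z^*O\|_F^2\le\epsilon\,\sigma_r(X^*)\Big\}.
$$

The *spectral initializer* is the balanced factor of a best rank-$r$ approximation of $Y$.

**Complexity Hypotheses.** Consider distinguishing satisfiable 3-CNF formulas with $K$ clauses from those in which every assignment violates at least $\epsilon_0K$ clauses. Gap-ETH asserts that, for some $\epsilon_0,\beta>0$, this cannot be done in time $O(2^{\beta K})$ (Dinur, 2016; Manurangsi and Raghavendra, 2017). Its randomized form also excludes bounded-error algorithms.

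For some $\epsilon_0>0$ the same problem is NP-hard. Under the ordinary Exponential Time Hypothesis (ETH), it has no algorithm running in time $2^{K/\log^C K}$, for some $C$. These two facts follow from the quasilinear PCP theorem (Dinur, 2007) and sparsification (Impagliazzo et al., 2001).

### 3.3 Algorithm

Given $\ell\in(0,1]$, let $m$ be the least power of four with $m\ge\ell^{-1/(4s+1)}$. For a sufficiently large integer constant $C_1$, set

$$
\delta=C_1m^{-s},\qquad \varepsilon=\delta^2/\sqrt m,\qquad N=\lceil\sqrt{nT}\rceil .
$$

The set $\mathcal K=\{\phi^{-1}(Y)/N:\phi\text{ a link}\}$ is a polyhedron. It is described by equalities at equal entries of $Y$ and by two slope inequalities for each pair of consecutive values. For $G\in\mathcal K$, linear interpolation gives a link $\phi_G$ with $\phi_G(NG)=Y$.

For $Z=(Z_B,Z_F)\in\mathbb R^{n\times r}\times\mathbb R^{T\times r}$, let $Q(Z)=Z_BZ_F^\top$. At a point $Z$, the linearized residual

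$$
E(G,V)=G-Q(Z)-V_BZ_F^\top-Z_BV_F^\top=G-Q(Z+V)+Q(V)
$$

is affine in $(G,V)$. We solve the convex quadratic program

$$
v(Z)^2=\min_{G\in\mathcal K,\;V}\ \|E(G,V)\|_F^2+\varepsilon\|V\|_F^2. \tag{1}
$$

Let $(G,V)$ be a minimizer. Let $p_j,q_j$ be the left and right singular vectors of $E(G,V)$ in decreasing order of singular value, with $p_j=q_j=0$ for $j>\min(n,T)$. Define

$$
S_d=\operatorname{span}\{(p_jx^\top,0),\ (0,q_jx^\top):j\le d,\ x\in\mathbb R^r\}.
$$

The *branches* at $Z$ are the pairs $(\operatorname{span}V,1)$ and $(S_d,d)$ for $1\le d\le m$. Every branch $(S,d)$ has $\dim S\le2rd$.

> **Algorithm 1: Branching Gauss–Newton**
>
> For each starting point $Z_0$ listed in Lemma 1, call $\mathrm{Search}(Z_0,2m)$.
>
> $\mathrm{Search}(Z,b)$:
> 1. Solve (1) to obtain $G$, $V$ and $v(Z)$.
> 2. If $v(Z)\le4\varepsilon$, stop all calls and output $(\phi_G,\ NQ(Z+V))$.
> 3. For each branch $(S,d)$ with $d\le b$, and each $z$ in a $1/10$-net of the unit ball of $S$, call $\mathrm{Search}(Z+\delta\sqrt{d/m}\,z,\ b-d)$.

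## 4. Theoretical Results

We first prove matching bounds under complete observation and then pass to random, noisy observation.

### 4.1 Complete Observation

A coarse search over links locates the factors to accuracy $m^{-s}$.

**Lemma 1.** *In time $2^{O(m)}\mathrm{poly}$ one can list $2^{O(m)}$ starting points with the following property. If $(\phi^*,X^*)\in\Theta_s$ has loss at most $\ell$, then some listed $Z_0$ satisfies $\|Z_0-Z^\circ\|_F\le Cm^{-s}$ for some $Z^\circ$ with $Q(Z^\circ)=X^*/N$.*

See Appendix A.1. A single linearization at this point leaves an error of order $\delta^2$. The next lemma is the source of the further factor $m^{-1/2}$: if the linearization fails, its residual reveals where to move.

**Lemma 2.** *Suppose that $G^*\in\mathcal K$ and $\|G^*-Q(Z^\circ)\|_F\le\varepsilon$. If $\|Z^\circ-Z\|_F\le\delta$ and $v(Z)>4\varepsilon$, then for some branch $(S,d)$ the orthogonal projection $\Pi_S$ satisfies*

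$$
\|\Pi_S(Z^\circ-Z)\|_F^2\ge d\delta^2/m .
$$

See Appendix A.2. A branch costs $O(d)$ bits of search and removes order $d\delta^2/m$ of squared distance. Hence $O(m)$ bits suffice in total.

**Theorem 1 (Upper bound).** *For all fixed $r,s\ge1$, Algorithm 1 runs in time $2^{C\ell^{-1/(4s+1)}}\mathrm{poly}$. If some pair in $\Theta_s$ has loss at most $\ell$, it returns a fit with loss at most $C\ell$.*

See Appendix A.3. The lower bound rests on an unconditional construction. For a loopless multigraph $\Gamma$, let $\operatorname{unsat}(\Gamma)$ be the least fraction of monochromatic edges in a 3-coloring.

**Proposition 1.** *Fix $r\ge4$, $s\ge1$ and $\gamma>0$, and let $R$ exceed a constant $R_0(r,s)$. Given $\Gamma$ with $k$ edges and $n,T\ge(r+14)k$, one can construct a rational $n\times T$ matrix $Y$, in time polynomial in $nT$, with the following properties.*

1. *If $\Gamma$ is 3-colorable, then $Y=\phi^*(X^*)$ for a pair in $\Theta_s$ with $\|\phi^*-\mathrm{id}\|_{C^s}\le\gamma$ and $\max_{i,t}|Y_{it}-X^*_{it}|\le k^{-s}$.*
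2. *For every $\Gamma$, we have $\mathrm{OPT}(Y)\ge c\operatorname{unsat}(\Gamma)^2\,k^{-(4s+1)}$.*

See Appendix A.4.

**Theorem 2 (Lower bound).** *Let $r\ge4$, $R\ge R_0$ and $n=T$. Consider the problem of distinguishing exact matrices $Y$ from those with $\mathrm{OPT}(Y)>\ell$.*

1. *Under Gap-ETH, there is $c>0$ such that no algorithm solves it in time $2^{c\ell^{-1/(4s+1)}}\mathrm{poly}$.*
2. *Under ETH, the same holds with $c$ replaced by $\log^{-C}(2/\ell)$.*
3. *For every fixed $\lambda>0$, it is NP-hard with $\ell=n^{-\lambda}$.*

*For any fixed $\gamma,\epsilon>0$, these statements persist if exact instances are promised to have $\|\phi^*-\mathrm{id}\|_{C^s}\le\gamma$ and a spectral initializer in $\mathcal B(\epsilon)$.*

**Corollary 1.** *For every $c>0$, a polynomial-time algorithm fits all exact $n\times n$ matrices to loss $c(\log n)^{-(4s+1)}$. Under Gap-ETH, for $r\ge4$ and $R\ge R_0$, no polynomial-time algorithm attains $o((\log n)^{-(4s+1)})$.*

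Both are proved in Appendix A.5.

**Global Regret.** Chao et al. minimize the sum of $\mathcal L$, a nonnegative balancing penalty and $\frac\alpha2\|\phi\|_{\mathcal H}^2$. Take $\mathcal H=H^s$ and the spectral initializer. On our exact instances the true balanced pair is feasible, so the minimum is at most $\alpha R^2/2$. With $\alpha=\ell/R^2$, any iterate within $\ell/2$ of the minimum has loss at most $\ell$. Unless $\mathrm P=\mathrm{NP}$, therefore, no method whose first $\bar T$ iterations take time $\mathrm{poly}(n,1/\alpha,\bar T)$ has average global regret at most $\mathrm{poly}(n,1/\alpha)\,\bar T^{-c}$.

**Parameter Error.** Every pair in $\Theta_s$ that generates $Y$ satisfies

$$
\mathcal L(\phi,X)\le2\Xi^2\|X-X^*\|_{\rm av}^2+2\sup_{[-1,1]}|\phi-\phi^*|^2 .
$$

The lower bounds thus apply to the joint error in the latent matrix and the link, even when it is measured from the nearest exact solution. In particular, the obstruction is separate from any lack of identifiability.

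**Other Kernels.** The feasible set of Chao et al. has no norm constraint. If the true link is only required to lie in the Gaussian RKHS, with slopes in $[\xi,\Xi]$ on $[-1,1]$ and $|\phi^*(0)|\le1$, the optimal exponent is $1/5$. Indeed, Theorem 1 applies with $s=1$. Conversely, this RKHS contains all polynomials times a fixed Gaussian, so it is dense in $C^1[-1,1]$. Density survives finitely many interpolation constraints, so our exact instances for $s=1$ are generated by such links.

### 4.2 Noisy Observation Setting

The *error* of a fit is $\|\phi(X)-\phi^*(X^*)\|_{\rm av}^2$.

**Theorem 3.** *Consider random observation with $n=T$ and $(\phi^*,X^*)\in\Theta_s$.*

1. *If $\ell$ is sufficiently small and $M\ge n(\log n)^2\ell^{-(r+2)/2}$, a fit with error at most $C\ell$ can be found with probability at least $1-1/n$ in time $2^{C\ell^{-1/(4s+1)}}\mathrm{poly}$.*
2. *Under randomized Gap-ETH, for $r\ge4$ and $R\ge R_0$, no polynomial-time algorithm finds a fit with error $o((\log n)^{-(4s+1)})$ with probability at least $2/3$ throughout $\Theta_s$, even without noise.*

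See Appendix B. For $M\ge n^{1+\lambda}$, the optimal polynomial-time error is therefore of order $(\log n)^{-(4s+1)}$. With unrestricted time, part 1 gives error $n^{-\Omega(1)}$.

## 5. Conclusion

Under Gap-ETH, fitting a factor model with an unknown Sobolev link to loss $\ell$ takes time $2^{\Theta(\ell^{-1/(4s+1)})}$, up to polynomial factors. Complete data, incoherence and a warm start do not change this. The lower bound concerns worst-case factors and outputs that belong to the model. It does not cover random factors or unrestricted denoising of the responses. We also leave open the optimal exponent for $r\le3$, and the complexity over a bounded ball of the Gaussian RKHS.

# Appendix

## A. Helper Lemmas

**Lemma 3.** *For $0<\beta\le\rho$, the ball of radius $\rho$ in $\mathbb R^d$ has a $\beta$-net of size at most $(13\rho/\beta)^d$ that can be listed in polynomial time per point.*

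*Proof.* Take the points of $(\beta/\sqrt d)\mathbb Z^d$ of norm at most $\rho+\beta$, listed coordinate by coordinate. Their lattice cells lie in the ball of radius $3\rho$, whose volume is at most $(3\rho\sqrt{2\pi e/d})^d$. ∎

**Lemma 4.** *A 3-CNF formula with $K$ clauses can be mapped in polynomial time to a loopless multigraph with $\Theta(K)$ edges. Satisfiable formulas give 3-colorable graphs, and a coloring with $j$ monochromatic edges gives an assignment violating at most $j$ clauses.*

*Proof.* The standard reduction (Garey et al., 1976) has a palette triangle $\{\text{true},\text{false},\text{base}\}$, a triangle $\{x,\bar x,\text{base}\}$ for each variable, and a constant-size gadget for each clause. A proper coloring of the triangles extends to the gadget exactly when one of its literals has the color of "true".

Give every clause its own copy of the edges of the palette, of its variables' triangles and of its gadget. Declare a variable true when it has the color of "true". A clause with no monochromatic edge in its copy is then satisfied. ∎

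### A.1 Proof of Lemma 1

**The inverse link.** Sobolev embedding gives $\phi^*([-1,1])\subseteq I=[-2R,2R]$ and bounds the derivatives of $\phi^*$ of order less than $s$. Let $g$ be the inverse of $\phi^*$ on $\phi^*([-1,1])$. For $j\le s$, the function $g^{(j)}\circ\phi^*$ is a polynomial in the first $j$ derivatives of $\phi^*$, of degree at most one in the highest, divided by a power of $(\phi^*)'\ge\xi$. Hence $\|g\|_{H^s}\le C$.

Extend $g$ to $I$ by its Taylor polynomials of degree $s-1$ at the endpoints. The extension has bounded $H^s$ norm, supremum and Lipschitz constant. Let $\bar Y$ be $Y$ clipped to $I$. Then

$$
\|g(\bar Y)-X^*\|_{\rm av}\le C\|\bar Y-\phi^*(X^*)\|_{\rm av}\le C\sqrt\ell\le Cm^{-s}. \tag{2}
$$

**A net.** Write $m=2^J$. For $0\le j\le J$, cut $I$ at $2^j+1$ equally spaced points and at the empirical quantiles of $\bar Y$ of orders $i2^{-j}$, $1\le i\le2^j$. Treat each cut point as its own cell. There are $O(2^j)$ cells. Each open cell has length at most $C2^{-j}$ and contains at most a fraction $2^{-j}$ of the entries.

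Let $\mathcal P_j$ be the space of matrices $p(\bar Y)$, where $p$ is a polynomial of degree less than $s$ on each cell. Its dimension is $O(2^j)$. On an open cell $A$, Taylor's formula and Cauchy–Schwarz give a polynomial with

$$
\sup_A|g-p|^2\le|A|^{2s-1}\int_A|g^{(s)}|^2 .
$$

Summing over cells gives $G_j\in\mathcal P_j$ with $\|G_j-g(\bar Y)\|_{\rm av}\le C2^{-sj}$.

Put $G_{-1}=0$ and $\mathcal P_{-1}=\{0\}$. The difference $G_j-G_{j-1}$ lies in a ball of radius $C2^{-sj}$ in the known space $\mathcal P_j+\mathcal P_{j-1}$. Cover this ball to accuracy $2^{-sJ-(J-j)}$ by Lemma 3, and list all sums of one net point per level. The logarithm of the list size is at most

$$
C\sum_{j\le J}2^j(1+J-j)=O(m).
$$

By (2), some listed matrix $A_0$ has $\|A_0-X^*\|_{\rm av}\le Cm^{-s}$.

**Factors.** For each listed $A_0$, let $B_0$ hold its top $r$ left singular vectors. Put $X_0=B_0B_0^\top A_0/N$ and $Z_0=(B_0,X_0^\top B_0)$.

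The matrix $\bar X=X^*/N$ has its nonzero singular values in $[1/(2R),1]$. For the good $A_0$, optimality of the truncated SVD gives $\|X_0-\bar X\|_F\le2\|A_0/N-\bar X\|_F\le Cm^{-s}$.

Choose an orthonormal basis $B^\circ$ of the column space of $\bar X$ for which $B_0^\top B^\circ$ is symmetric positive semidefinite. Its eigenvalues lie in $[0,1]$, so

$$
\|B^\circ-B_0\|_F^2\le2\|(I-B_0B_0^\top)B^\circ\|_F^2\le8R^2\|\bar X-X_0\|_F^2 .
$$

Set $Z^\circ=(B^\circ,\bar X^\top B^\circ)$. The second component of $Z^\circ-Z_0$ is $\bar X^\top(B^\circ-B_0)+(\bar X-X_0)^\top B_0$, whose norm is also at most $Cm^{-s}$. ∎

### A.2 Proof of Lemma 2

Let $\Delta=Z^\circ-Z$ and $v=v(Z)$, and let $E$ be the residual at the minimizer $(G,V)$. The pair $(G^*,\Delta)$ is feasible in (1), with residual $G^*-Q(Z^\circ)+Q(\Delta)$. First-order optimality gives

$$
\langle E,\,G^*-Q(Z^\circ)+Q(\Delta)\rangle+\varepsilon\langle V,\Delta\rangle\ge v^2 .
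$$

Since $\|E\|_F\le v$, it follows that

$$
\langle E/v,Q(\Delta)\rangle+\langle\varepsilon V/v,\Delta\rangle\ge v-\varepsilon>3\varepsilon. \tag{3}
$$

Suppose that no branch has the stated property. We have $\|\varepsilon V/v\|_F\le\sqrt\varepsilon$, so the second term in (3) is at most $\sqrt\varepsilon\,\delta/\sqrt m\le\varepsilon$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $E/v$, padded with zeros. Then $\sum_j\mu_j^2\le1$. Put $a_j=\|\Delta_B^\top p_j\|^2+\|\Delta_F^\top q_j\|^2$. For every $d$,

$$
\sum_{j\le d}a_j\le\min(d,m)\,\delta^2/m .
$$

For $d\le m$ this is our supposition, and for $d>m$ it follows from $\|\Delta\|_F\le\delta$. Summation by parts and Cauchy–Schwarz now give

$$
\langle E/v,Q(\Delta)\rangle\le\frac12\sum_j\mu_ja_j\le\frac{\delta^2}{2m}\sum_{j\le m}\mu_j\le\frac{\delta^2}{2\sqrt m}=\frac\varepsilon2 .
$$

The left side of (3) is thus at most $3\varepsilon/2$, a contradiction. ∎

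### A.3 Proof of Theorem 1

**Accuracy.** We have $\|Q(V)\|_F\le\|V\|_F^2/2$. If $v\le4\varepsilon$, then

$$
\|G-Q(Z+V)\|_F\le v+\frac{v^2}{2\varepsilon}\le12\varepsilon .
$$

Since $\phi_G(NG)=Y$ and $N^2\le4nT$, the output has loss at most $4\Xi^2(12\varepsilon)^2\le C\ell$.

**Success.** Put $G^*=(\phi^*)^{-1}(Y)/N$ and take $Z_0,Z^\circ$ from Lemma 1. For large $C_1$,

$$
\|G^*-Q(Z^\circ)\|_F\le\sqrt\ell/\xi\le\varepsilon,\qquad\|Z^\circ-Z_0\|_F\le\delta .
$$

Call $(Z,b)$ *good* if $\|Z^\circ-Z\|_F^2\le b\delta^2/(2m)$. The call $(Z_0,2m)$ is good.

Suppose that a good call does not stop. Let $\Delta=Z^\circ-Z$, take $(S,d)$ from Lemma 2, and put $\rho=\delta\sqrt{d/m}$. Then $\rho\le\|\Pi_S\Delta\|_F$, which forces $d\le b/2$. Some net point $z$ is within $1/10$ of $\Pi_S\Delta/\|\Pi_S\Delta\|_F$, and for it

$$
\|\Delta-\rho z\|_F^2\le\|\Delta\|_F^2-1.8\rho^2+1.21\rho^2\le\|\Delta\|_F^2-\rho^2/2 .
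$$

The corresponding child is good. The integer $b$ cannot decrease forever, so the algorithm stops with an output.

**Time.** By Lemma 3, a call has at most $D^d$ children of cost $d$, where $D=2\cdot130^{2r}$. A call with budget $b$ therefore generates at most $(3D)^b$ calls. This follows by induction from $1+\sum_{d=1}^bD^d(3D)^{b-d}\le(3D)^b$. The total number of calls is $2^{O(m)}$.

Rational convex quadratic programs are solvable exactly in polynomial time (Kozlov et al., 1979), so the stopping test is exact. We compute SVDs, orthonormal bases and square roots to polynomially many bits, and round each $Z$ to a fixed grid of that precision. This amounts to exponentially small perturbations of the decomposed matrices and of $Z$. They are absorbed by the constant in Lemma 1 and by the margins $3/2<3$ and $0.59>1/2$ above. ∎

### A.4 Proof of Proposition 1

We first build an $(r+14)k\times(r+3)k$ matrix with entries bounded by $250$. We rescale and enlarge it at the end.

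**Labels.** Discard isolated vertices. Choose a prime $P$ with $2k<P<4k$, and number the vertices within $\{0,\dots,P-1\}$. For a small rational constant $\gamma_0\le1/2$, set

$$
c_i=10+\frac{2Pi+(i^2\bmod P)}{2P^2}\in[10,11),\qquad\omega=\frac1{2P},\qquad2\tau=(\gamma_0\omega^s)^2 .
$$

Distinct labels differ by at least $\omega$. The sum $c_i+c_j$ determines $i+j$ and $i^2+j^2\bmod P$, and hence the unordered pair $\{i,j\}$. Sums of distinct unordered pairs, with repetition allowed, therefore differ by at least $2\omega^2$.

Let $\theta_{ii}=2\tau$. For $i\ne j$, let $\theta_{ij}=-\tau$ if $i$ and $j$ are adjacent, and $\theta_{ij}=0$ otherwise.

**Rows and columns.** Associate an indeterminate vector $u_i\in\mathbb R^2$ with each vertex. Rows and columns are vectors in $\mathbb R^r$, with omitted coordinates equal to zero and standard basis $\mathbf e_1,\dots,\mathbf e_r$. Every edge $e=\{i_1,i_2\}$ contributes its own copy of the following.

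| Type | Rows | Columns |
|---|---|---|
| Anchor | $\mathbf e_1,\ \mathbf e_2,\ \mathbf e_3+3\mathbf e_2,\ \mathbf e_4+4\mathbf e_2,\ \mathbf e_5,\dots,\mathbf e_r$ | $\mathbf e_1,\ \mathbf e_2,\ \mathbf e_3+3\mathbf e_1,\ \mathbf e_4+4\mathbf e_1,\ \mathbf e_5,\dots,\mathbf e_r$ |
| Vertex $i\in e$ | $(c_i,1,u_i)$ | $(1,c_i,u_i)$ |
| Adder | eleven rows $(x,y,0,0)$ | $(1,1,0,0)$ |
| Zero | $0$ | none |

The eleven pairs $(x,y)$ are $(\tau,\tau)$, $(\tau,-\tau)$ and, for each $(i,j)\in\{(i_1,i_1),(i_2,i_2),(i_1,i_2)\}$,

$$
(-c_i,\ c_i),\qquad(-c_i,\ c_i+c_j+\theta_{ij}),\qquad(\theta_{ij},\ c_j). \tag{4}
$$

Let $X(u)$ be the matrix of inner products between all rows and all columns, including those of different edges. Only three kinds of entries depend on $u$. Define $Y$ by replacing them as follows:

$$
3c_i+u_{i1}\mapsto3c_i,\qquad4c_i+u_{i2}\mapsto4c_i,\qquad c_i+c_j+\langle u_i,u_j\rangle\mapsto c_i+c_j+\theta_{ij}. \tag{5}
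$$

Thus $Y$ is computed from $\Gamma$ alone.

**Colorable graphs give exact data.** Represent the three colors by planar vectors of squared length $2\tau$ at mutual angles $2\pi/3$. Given a proper coloring, let $u_i$ be the vector for the color of $i$, and put $X^*=X(u)$. Then $\langle u_i,u_j\rangle=\theta_{ij}$ whenever $i$ and $j$ are equal or adjacent.

Consider the open intervals of radius $\omega$ about the points $3c_i$ and $4c_i$, and those of radius $\omega^2$ about the points $c_i+c_j$. They are pairwise disjoint and lie in $(19,45)$. Fix a smooth function $\psi$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. Define

$$
\phi^*(x)=x-\sum_{(z,w,a)}a\,\psi\Big(\frac{x-z}{w}\Big).
$$

The sum runs over the triples $(3c_i,\omega,u_{i1})$ and $(4c_i,\omega,u_{i2})$, and over $(c_i+c_j,\omega^2,\langle u_i,u_j\rangle)$ for nonadjacent $i<j$.

Every triple satisfies $|a|\le\gamma_0w^s\le w/2$. Consequently $\phi^*(z+a)=z$ and $\|\phi^*-\mathrm{id}\|_{C^s}\le C\gamma_0$. When $i$ and $j$ are equal or adjacent, the point $c_i+c_j+\theta_{ij}$ lies in an interval that carries no bump, so $\phi^*$ fixes it. Hence $\phi^*$ performs all the replacements in (5).

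We check that $\phi^*$ fixes every other entry. Outside the adder rows, these entries are $0,1,3,4,c_i$ and $c_i+1$, all below $19$. An adder row has entries $0,x,3x,4x,x+y,y$ and $x+yc_j$.

- The values $x,3x,4x$ and $x+y$ are below $19$.
- The value $y$ is below $19$ or is one of the fixed points $c_i+c_j+\theta_{ij}$ just considered.
- The value $x+yc_j$ has absolute value at most $12\tau$ if $y=\pm\tau$, and otherwise lies in $[89,250]$.

Thus $Y=\phi^*(X^*)$, and all entries are bounded by $250$ in absolute value.

The anchor rows and columns of $X^*$ form a $k\times k$ array of copies of one fixed matrix of determinant one. Hence $X^*$ has rank $r$ and $\sigma_r(X^*)\ge ck$.

**Accurate fits give colorings.** Let $(\phi,X)$ be any fit. Put $g=\phi^{-1}$ and

$$
h=\frac{g-g(0)}{g(1)-g(0)},\qquad w_i=\big(h(3c_i)-h(3)h(c_i),\ \ h(4c_i)-h(4)h(c_i)\big)\in\mathbb R^2 .
$$

Then $h(0)=0$, $h(1)=1$, and the slopes of $h$ lie in $[\xi/\Xi,\Xi/\xi]$. Each $w_i$ depends only on the vertex $i$ and the link.

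Let $Y_e$ and $X_e$ be the blocks whose rows and columns both come from $e$, and let $\eta_e=\|Y_e-\phi(X_e)\|_F$. Then $\|g(Y_e)-X_e\|_F\le\eta_e/\xi$. In both matrices, subtract the row of type Zero from every row and divide by $g(1)-g(0)\ge1/\Xi$. This turns $g(Y_e)$ into $h(Y_e)$ and does not increase the rank of $X_e$. So $\sigma_{r+1}(h(Y_e))\le C\eta_e$. Since $h(Y_e)$ has bounded size and bounded entries, all its minors of order $r+1$ are $O(\eta_e)$.

The anchor block of $h(Y_e)$ equals $LU$, where

$$
L=I+\big(h(3)\mathbf e_3+h(4)\mathbf e_4\big)\mathbf e_2^\top,\qquad U=I+\mathbf e_1\big(h(3)\mathbf e_3+h(4)\mathbf e_4\big)^\top .
$$

Its determinant is one. Take a further row whose entries in the anchor columns are $a^\top$, and a further column whose entries in the anchor rows are $b$. By the Schur complement formula, their common entry is $(a^\top U^{-1})(L^{-1}b)+O(\eta_e)$. These transformed vectors are:

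| Row or column | $a^\top U^{-1}$ or $L^{-1}b$ |
|---|---|
| Vertex row $i$ | $(h(c_i),1,w_i)$ |
| Vertex column $j$ | $(1,h(c_j),w_j)$ |
| Adder row $(x,y,0,0)$ | $(h(x),h(y),*,*)$ |
| Adder column | $(1,1,0,0)$ |

Hence, for $i,j\in e$ and every adder pair $(x,y)$ of $e$,

$$
h(c_i+c_j+\theta_{ij})=h(c_i)+h(c_j)+\langle w_i,w_j\rangle+O(\eta_e), \tag{6}
$$

$$
h(x+y)=h(x)+h(y)+O(\eta_e). \tag{7}
$$

Applying (7) to the three pairs in (4) gives

$$
h(c_i+c_j+\theta_{ij})=h(c_i)+h(c_j)+h(\theta_{ij})+O(\eta_e).
$$

By (6), $\langle w_i,w_j\rangle=h(\theta_{ij})+O(\eta_e)$. Using (7) for the pairs $(\tau,\pm\tau)$, we obtain

$$
\|w_i\|^2=2h(\tau)+O(\eta_e)\quad(i\in e),\qquad\langle w_{i_1},w_{i_2}\rangle=-h(\tau)+O(\eta_e).
$$

Here $h(\tau)\ge\xi\tau/\Xi$. If $\eta_e\le c\tau$, the two vectors are therefore nonzero and make an angle $2\pi/3+O(\eta_e/\tau)$.

Divide the plane into three equal sectors with a uniformly random rotation. Color each vertex by the sector containing $w_i$, and color it arbitrarily if $w_i=0$. Two vectors at angle $\vartheta\in[0,\pi]$ share a sector with probability $(1-3\vartheta/2\pi)_+$. So $e$ is monochromatic with probability at most $C\eta_e/\tau$, a bound that is trivial when $\eta_e>c\tau$.

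The blocks are disjoint, so $\sum_e\eta_e^2\le Ck^2\mathcal L(\phi,X)$. By Cauchy–Schwarz,

$$
\operatorname{unsat}(\Gamma)\le\frac C{k\tau}\sum_e\eta_e\le\frac C\tau\sqrt{k\,\mathcal L(\phi,X)} .
$$

Since $\tau\asymp k^{-2s}$, we conclude that $\mathcal L(\phi,X)\ge c\operatorname{unsat}(\Gamma)^2k^{-(4s+1)}$.

**Scaling and size.** Divide $Y$ and $X^*$ by $250$ and replace each link $\phi$ by $\phi(250\,\cdot)/250$. This preserves slopes and changes losses by a constant factor. For small $\gamma_0$, the new $\phi^*$ is a link within $\min(\gamma,1)$ of the identity in $C^s$.

Tile an $n\times T$ matrix with as many copies as fit, and fill the rest with zeros. The copies cover at least a quarter of the entries. Thus $\sigma_r/\sqrt{nT}$ decreases by at most a factor of two. Restricting a fit to its best copy shows that $\mathrm{OPT}$ decreases by at most a factor of four. Exactness is preserved because $\phi^*(0)=0$. Finally, each replacement in (5) moves an entry by at most $\omega^s\le k^{-s}$. ∎

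### A.5 Proof of Theorem 2 and Corollary 1

Apply Lemma 4 and Proposition 1 to the gap problem of Section 3.2. We have $k=\Theta(K)$. Satisfiable formulas give exact matrices, and the other formulas give $\mathrm{OPT}(Y)>\ell_k:=c_1k^{-(4s+1)}$ for a constant $c_1>0$.

For parts 1 and 2, take $n=(r+14)k$ and $\ell=\ell_k$, so that $\ell^{-1/(4s+1)}=\Theta(K)$. For part 3, take $n$ to be a power of $k$ large enough that $n^{-\lambda}\le\ell_k$.

For the warm start we use Lemma 5.14 of Tu et al. (2016). It states that if $X_0$ and $X^*$ have rank $r$ and $\|X_0-X^*\|_{\rm op}\le\sigma_r(X^*)/2$, then their balanced factors satisfy

$$
\min_{O^\top O=I}\|Z_0-Z^*O\|_F^2\le\frac2{\sqrt2-1}\,\frac{\|X_0-X^*\|_F^2}{\sigma_r(X^*)} .
$$

In our exact instances, the best rank-$r$ approximation $X_0$ of $Y$ satisfies $\|X_0-X^*\|_F\le2nk^{-s}\le2Rk^{-s}\sigma_r(X^*)$. For large $k$, the spectral initializer therefore lies in $\mathcal B(20R^2k^{-2s})\subseteq\mathcal B(\epsilon)$. This proves Theorem 2.

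The upper bound in Corollary 1 is Theorem 1 with $\ell=(c/C)(\log n)^{-(4s+1)}$. For the lower bound, suppose that an algorithm attains loss $o((\log n)^{-(4s+1)})$ in polynomial time. Take $n=\lceil2^{\beta'k}\rceil$ for a small constant $\beta'>0$. On exact instances its loss is $o(k^{-(4s+1)})$, and hence below $\ell_k$ for large $k$. Running it for its allotted time and checking its output decides the gap problem in time $2^{O(\beta'K)}$. For small $\beta'$ this contradicts Gap-ETH. ∎

## B. Noisy Observation Setting

### B.1 Proof of Theorem 3

**Upper bound.** Let $Y^*=\phi^*(X^*)$ and $W=\frac{n^2}M\sum_jy_j\mathbf e_{i_j}\mathbf e_{t_j}^\top$, so that $\mathbb EW=Y^*$.

Truncate the responses at $C\sqrt{\log n}$. Since $M\le n^2$, with probability at least $1-1/(2n)$ this changes no response. It changes $\mathbb EW$ by at most one in operator norm. The truncated matrices $n^2y_j\mathbf e_{i_j}\mathbf e_{t_j}^\top$ have norm at most $Cn^2\sqrt{\log n}$, and both of their second-moment matrices have norm at most $Cn^3$. The matrix Bernstein inequality (Tropp, 2012) gives, with probability at least $1-1/n$,

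$$
\|W-Y^*\|_{\rm op}\le C\sqrt{\frac{n^3\log n}M}+C\frac{n^2\log^{3/2}n}M+1\le C\sqrt{\frac{n^3\log n}M}.
$$

The rows of $X^*$ lie in an $r$-dimensional ball of radius $\sqrt n$. Round them to a $\sqrt{n\ell}$-net and apply $\phi^*$. By Lemma 3, this gives a matrix $Y'$ of rank at most $d=\lceil(13/\sqrt\ell)^r\rceil$ with $\|Y'-Y^*\|_{\rm av}\le\Xi\sqrt\ell$.

Let $\hat Y$ be a best approximation of $W$ of rank at most $d$. Put $a=\|\hat Y-Y^*\|_F$ and $b=\|Y'-Y^*\|_F$. Expanding $\|W-\hat Y\|_F^2\le\|W-Y'\|_F^2$ gives

$$
a^2\le b^2+2\langle W-Y^*,\hat Y-Y'\rangle\le b^2+2\sqrt{2d}\,\|W-Y^*\|_{\rm op}(a+b).
$$

Hence $a\le b+2\sqrt{2d}\,\|W-Y^*\|_{\rm op}$. The assumed sample size then gives $\|\hat Y-Y^*\|_{\rm av}^2\le C\ell$. Round $\hat Y$ to rational entries and apply Theorem 1 with tolerance $C\ell$. The triangle inequality bounds the error of the resulting fit by $C\ell$.

**Lower bound.** Take the matrix $Y$ used for Corollary 1 and sample $M$ of its entries uniformly, without noise. If $Y$ is exact, this is the observation model, and the error of a fit equals its loss on $Y$. Otherwise every fit has loss above $\ell_k$. The loss on $Y$ can be computed. An estimator with error $o((\log n)^{-(4s+1)})$ would therefore decide the gap problem with bounded error in time $2^{O(\beta'K)}$, contradicting randomized Gap-ETH. ∎
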